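# On lattice cuts for mixed-integer sets with few rows

Claude

*Autonomous unpublished manuscript*

**Abstract**

A $k$-dimensional lattice cut is an inequality that stays valid when integrality is imposed only on $k$ integer linear forms. We consider mixed-integer sets given by $m$ tableau rows whose basic variables are free integers, and in which the coefficients of the nonbasic integer variables have a common denominator $q\ge 2$. We show that every valid inequality is a lattice cut of dimension $O(q(m\log q)^3)$, however many nonbasic variables there are, and even if they have upper bounds. We then show that this fails when all variables are nonnegative. For infinitely many $m$ there is a system of $m$ equations with 0-1 coefficients that has no nonnegative integer solution, but whose lattice closure of dimension $2^{\Omega(m)}$ is nonempty. This is optimal up to the constant in the exponent. The number of variables and the right-hand side are exponential in $m$, as they must be. The construction uses good quantum LDPC codes. Finally, we deduce that the first bound cannot be improved to $m^{O(1)}q^{o(1)}$.

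## 1 Introduction

Let $P^{LP}\subseteq\mathbb R^{n_1+n_2}$ be a convex set, and consider the mixed-integer set

$$P=P^{LP}\cap(\mathbb Z^{n_1}\times\mathbb R^{n_2}).$$

For a matrix $W\in\mathbb Z^{k\times n_1}$, define

$$P_W=\mathit{conv}\,\{(x,y)\in P^{LP} : Wx\in\mathbb Z^k\}.$$

Following Dash, Günlük and Morán [9], we call an inequality that is valid for some such $P_W$ a *$k$-dimensional lattice cut*. The *$k$-dimensional lattice closure* of $P$ is

$$P^k=\bigcap_{W\in\mathbb Z^{k\times n_1}}P_W .$$

These sets contain $\mathit{conv}(P)$ and shrink as $k$ grows. The $k$-branch split cuts of Li and Richard [15] are $k$-dimensional lattice cuts, and so are the cuts derived from lattice-free convex sets in $\mathbb R^k$. For rational polyhedra, $P^1$ is the split closure [6], and Dash, Dey and Günlük [7] proved that $P^2$ is the crooked cross closure.

It is also shown in [7] that $P^2=\mathit{conv}(P)$ when

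$$P^{LP}=\{(x,y): Ax+Gy=b,\ y\ge0\},$$

the data are rational, and $A$ has rank 2. The same argument gives $P^m=\mathit{conv}(P)$ whenever there are $m$ equations. So the number of rows bounds the dimension of the cuts that are needed, provided that the integer variables are free. In a simplex tableau the integer variables have bounds, and strong cuts use them. We ask whether the number of rows still controls the dimension when the bounds are kept and the coefficients are simple.

The answer depends on which bounds are kept. In Section 2 we keep all bounds except those on the $m$ basic variables. If the nonbasic integer columns have denominator $q\ge2$, then every valid inequality is a lattice cut of dimension $70q\lceil m\log_2q\rceil^3$ (Theorem 2.3). This setting includes Gomory's corner polyhedra [11], for which the bound of Paat, Schlöter and Weismantel [16] can be of order $q^{m/2}$. Section 3 prepares the lower bound. In Section 4 we keep all sign constraints and show that, for infinitely many $m$, dimension $2^{\Omega(m)}$ is needed for some 0-1 matrix with $m$ rows (Theorem 4.1). This holds even if all cuts of that dimension are applied together and the only goal is to prove infeasibility. In Section 5 we derive consequences for tableaus, corner polyhedra and knapsack equations.

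We write $[n]=\{1,\dots,n\}$, and $|v|$ for the number of nonzero entries of a vector $v$.

## 2 Mixed-integer sets with free basic variables

Let $m\ge1$ and $q\ge2$ be integers, and consider

$$P=\{(z,x,y)\in\mathbb Z^m\times\mathbb Z^n\times\mathbb R^p : (z+Rx,\,y)\in\mathcal C,\ \ 0\le x\le u\}, \tag{1}$$

where $qR$ is an integral matrix, $u\in(\mathbb Z_+\cup\{\infty\})^n$, and $\mathcal C$ is convex. The relaxation $P^{LP}$ is obtained by dropping integrality. For example, $\mathcal C=\{(v,y):v+Gy=b,\ y\ge0\}$ gives $m$ tableau rows $z+Rx+Gy=b$. If in addition $u=\infty$, then $\mathit{conv}(P)$ is a mixed-integer corner polyhedron.

Throughout this section let

$$\mathcal G=(\mathbb Z/q\mathbb Z)^m,\qquad \ell=\lceil m\log_2q\rceil,\qquad D=q\ell .$$

By a theorem of van Emde Boas and Kruyswijk (see [1, Theorem 1.1]), a sequence in $\mathcal G$ with no nonempty zero-sum subsequence has length less than $q(1+\ln(|\mathcal G|/q))\le D$. We use this in the following form.

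(Z) *Every sum of elements of $\mathcal G$ equals a subsum with fewer than $D$ terms.*

We first show that a few integrality constraints force a nonnegative vector of small norm to be integral. The idea is related to the logarithmic formulations of Vielma and Nemhauser [22], and the expansion argument is familiar from sparse recovery [3].

**Lemma 2.1.** *Let $N\le2^\ell$. There is a 0-1 matrix $V$ with $N$ columns and $16D(\ell+1)$ rows such that every $X\in\mathbb R^N_+$ with $\sum_jX_j\le D$ and $VX$ integral is itself integral.*

*Proof.* Let $h:[N]\to[16D]$ be a uniformly random map, and let $S\subseteq[N]$ have size $s$, where $1\le s\le2D$. Reveal the values of $h$ on $S$ one at a time. If $|h(S)|\le s/2$, then in at least $s/2$ steps the new value is one of at most $D$ values seen before. This has probability at most $2^s16^{-s/2}=2^{-s}$.

Take $\ell+1$ independent maps. Since $\sum_{s=1}^{2D}N^s2^{-s(\ell+1)}<1$, they can be chosen so that every such $S$ has $|h(S)|>|S|/2$ for at least one of them. Let the rows of $V$ be the indicator vectors of the fibers of these maps.

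Now let $X$ be as in the statement. If $X$ had $2D$ nonzero entries, then some map would have more than $D$ fibers with a positive integer sum, which is impossible. So the set $S$ of fractional entries has fewer than $2D$ elements. If $S\neq\emptyset$, a map with $|h(S)|>|S|/2$ has a fiber that contains exactly one element of $S$. The sum over that fiber is fractional, a contradiction. ∎

The next lemma arranges a sequence of group elements along a short chain of subgroups. The growth argument for subset sums in its proof goes back to Erdős and Heilbronn [10].

**Lemma 2.2.** *Let $a_1,\dots,a_n\in\mathcal G$. There are subgroups $\{0\}=H_0\subsetneq\dots\subsetneq H_L$ with $L\le\ell$, and a partition of $[n]$ into possibly empty sets $E,B_0,\dots,B_L$ with $|E|\le4q\ell^3+\ell$, such that the following hold for every $i$, where $E_i=\{j\in E:a_j\in H_i\}$.*

*(i) $a_j\in H_i$ for all $j\in B_i$.*

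*(ii) Every index in $E_i$ is smaller than every index in $B_i$.*

*(iii) Every element of $H_i$ equals $\sum_{j\in S}a_j$ for some $S\subseteq E_i$ with $|S|<D$.*

*Proof.* Given $E\subseteq[n]$, call a subgroup $H$ *complete* if each of its elements is a subset sum of the terms $a_j$ with $j\in E$ and $a_j\in H$.

Start with $E=\emptyset$ and current subgroup $H_0=\{0\}$, and scan $j=1,\dots,n$. If $a_j$ lies in the current subgroup $H_i$, put $j$ in $B_i$. Otherwise put $j$ in $E$ and choose a maximal complete subgroup that contains $H_i$. If it is larger than $H_i$, call it $H_{i+1}$ and make it current. The current subgroup is therefore always a maximal complete subgroup.

Property (i) and the bound $L\le\ell$ are clear. Once $H_i$ has become current, no index with $a_j\in H_i$ enters $E$, which gives (ii). Completeness and (Z) give (iii). To bound $|E|$, let $T=4D\ell$.

*Claim.* If $H$ is a maximal complete subgroup for $E$ and $K\supseteq H$ is a subgroup, then at most $T\log_2|K/H|$ indices $j\in E$ have $a_j\in K\setminus H$.

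Let $K$ be a minimal counterexample, so $K\ne H$, and let $J$ be the set of these indices. If $H\subseteq K'\subsetneq K$, then by minimality more than $T$ indices in $J$ have $a_j\notin K'$. Hence the terms indexed by $J$ still generate $K/H$ after any $T$ of them are removed.

We select indices from $J$ one at a time, and let $\Sigma\subseteq K/H$ be the set of subset sums of the selected terms. Suppose that $|\Sigma|\le|K/H|/2$ and that fewer than $T$ indices have been used. The function $e(h)=|(\Sigma+h)\setminus\Sigma|$ is subadditive, and its average over $K/H$ is at least $|\Sigma|/2$. By (Z), every $h\in K/H$ is a sum of fewer than $D$ unused terms, with repetition allowed. So some unused term has $e(a_j)\ge|\Sigma|/(2D)$, and selecting it multiplies $|\Sigma|$ by at least $1+1/(2D)$.

After at most $2D\ell=T/2$ steps we have $|\Sigma|>|K/H|/2$. Repeating the process with unused indices gives a second set $\Sigma'$ of more than half the group, and then $\Sigma+\Sigma'=K/H$. The completeness of $H$ uses no index in $J$, so $K$ is complete. This contradicts the maximality of $H$ and proves the claim.

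Apply the claim to $H_{i-1}\subseteq H_i$ just before the step at which $H_i$ became current. It shows that $|E_i\setminus E_{i-1}|\le T\log_2|H_i/H_{i-1}|+1$. Applied to $H_L\subseteq\mathcal G$ at the end, it gives $|E\setminus E_L|\le T\log_2|\mathcal G/H_L|$. As $E_0=\emptyset$, we obtain $|E|\le T\ell+\ell$. ∎

**Theorem 2.3.** *Every valid inequality for the set (1) is a $k$-dimensional lattice cut with $k=70q\ell^3$. In particular, $P^k=\mathit{conv}(P)$ whenever $\mathit{conv}(P)$ is closed.*

*Proof.* We may assume that $u_j\ge1$ for all $j$. Write the inequality as

$$\alpha(z+Rx)+cx+dy\ge f. \tag{2}$$

If $P=\emptyset$, it is enough to treat the inequality $0\ge1$, for which $c=0$. If $P\ne\emptyset$ and $u_j=\infty$, then $c_j\ge0$, because adding $q$ to $x_j$ and subtracting $qR_j$ from $z$ maps $P$ into itself. If $u_j<\infty$ and $c_j<0$, we replace $x_j$ by $u_j-x_j$. We then replace $z$ by $z+\lfloor R\rfloor x$ and sort the variables. These substitutions are unimodular, so they preserve lattice cuts. We may thus assume that $0\le c_1\le\dots\le c_n$, and that the columns $a_j$ of $qR$ lie in $\{0,\dots,q-1\}^m$. We identify this set with $\mathcal G$.

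Apply Lemma 2.2, and let $\Lambda_i\subseteq\mathbb Z^m$ be the lattice of vectors whose residue lies in $H_i$. For $g\in\mathcal G$, let $X_{i,g}$ be the sum of the variables $x_j$ with $j\in B_i$ and $a_j=g$. We require the following forms to be integral:

- the components of $z$, and $x_j$ for $j\in E$;
- for each $i$, the forms of Lemma 2.1 applied to $(X_{i,g})_{g\in\mathcal G}$;
- for each $i$, the $m$ coordinates of $\sum_{j\in B_i}x_ja_j$ in a basis of $\Lambda_i$.

The forms of the last kind have integer coefficients by (i). The total number of forms is at most

$$m+4q\ell^3+\ell+(\ell+1)\big(16q\ell(\ell+1)+m\big)\le70q\ell^3 .$$

Let $(z,x,y)\in P^{LP}$ make all these forms integral. We will find an integral vector $x'$ with

$$0\le x'\le u,\qquad cx'\le cx,\qquad \sum_j(x_j-x'_j)a_j\in q\mathbb Z^m. \tag{3}$$

Call $B_i$ *heavy* if $\sum_{j\in B_i}x_j\ge D$. If $B_i$ is not heavy, then every $X_{i,g}$ is an integer by Lemma 2.1. We can then redistribute $X_{i,g}$ among its variables, filling the cheapest ones first. This makes the variables in $B_i$ integral, does not increase their cost, and does not change $\sum_{j\in B_i}x_ja_j$. If no class is heavy, this gives $x'$.

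Otherwise let $i$ be the largest index of a heavy class. Treat $B_{i+1},\dots,B_L$ as above, and keep $x_j$ for $j\in E\setminus E_i$. The remaining indices form the set $I=E_i\cup B_0\cup\dots\cup B_i$, and the integrality constraints imply that $\sum_{j\in I}x_ja_j\in\Lambda_i$. By (iii), this vector is congruent modulo $q$ to $\sum_{j\in S}a_j$ for some $S\subseteq E_i$ with $|S|<D$. Set $x'_j=1$ on $S$ and $x'_j=0$ on $I\setminus S$. By (ii),

$$\sum_{j\in S}c_j\le D\min_{j\in B_i}c_j\le\sum_{j\in B_i}c_jx_j ,$$

so (3) holds.

Finally, $z'=z+R(x-x')$ is integral and $z'+Rx'=z+Rx$. Hence $(z',x',y)$ lies in $P$ and satisfies (2). As $cx\ge cx'$, so does $(z,x,y)$. ∎

For a pure integer corner polyhedron whose group has order $\Delta$, Paat, Schlöter and Weismantel [16] construct a matrix $W$ with at most $4\sqrt\Delta+\log_2\Delta$ rows and $P_W=\mathit{conv}(P)$. Their work extends a construction of Bader, Hildebrand, Weismantel and Zenklusen [2]. Here $\Delta$ can be as large as $q^m$. Their matrix serves all inequalities at once, whereas ours depends on the inequality, as the definition of the closure allows. For half-integral tableaus, this freedom lowers the bound from $O(2^{m/2})$ to $O(m^3)$.

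## 3 A parity condition with no low-rank certificate

In this section we construct $O(n)$ Boolean constraints of bounded size that imply a parity condition. We show that no integer polynomial of low degree certifies the implication, and we convert this into a rank bound. We need the existence of good quantum LDPC codes, proved by Panteleev and Kalachev [17]; see also Leverrier and Zémor [14].

**Theorem 3.1** ([17]). *There are constants $w\in\mathbb N$ and $\delta>0$ such that, for infinitely many $n$, there are matrices $H_X,H_Z$ over $\mathbb F_2$ with $n$ columns and the following properties. Every row and column has at most $w$ nonzero entries. The row space $C_0$ of $H_Z$ is a proper subspace of $C=\ker H_X$. Every vector $v$ in $C\setminus C_0$ or in $C_0^\perp\setminus C^\perp$ has $|v|\ge\delta n$.*

Fix such a code with $n$ large, and fix a 0-1 vector $z^*\in C\setminus C_0$. Let

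$$r=\lceil2/\delta\rceil,\qquad\varepsilon=\frac1{10^4r},\qquad\tau=\frac{\varepsilon}{4rw^2},\qquad t=\lfloor\tau n\rfloor\ge1 .$$

By Lemma A.1 in the Appendix, there are affine forms $\varphi_{ij}$ on $\mathbb F_3^n$, for $i\in[n]$ and $j\in[r]$, each with at most five variables, such that:

(a) for every $a\in\mathbb F_3^n$, fewer than $\delta n$ indices $i$ satisfy $\varphi_{i1}(a)=\dots=\varphi_{ir}(a)=0$;

(b) for $d\le\varepsilon n$, the linear part of any combination of $d$ of the forms with nonzero multipliers has at least $d$ nonzero coefficients.

Let $\nu=3n$, and write $y\in\{0,1\}^\nu$ as $y=(z,\xi)$ with $z\in\{0,1\}^n$. The vector $\xi$ encodes $a\in\mathbb F_3^n$ through $a_i=\xi_{2i-1}+\xi_{2i}$. Let $S$ be the set of all $y$ that satisfy

$$H_Xz=0\ \text{ over }\mathbb F_2,\qquad z_i=1\ \Longrightarrow\ \varphi_{i1}(a)=\dots=\varphi_{ir}(a)=0\quad(i\in[n]). \tag{4}$$

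Note that $0\in S$. If $(z,\xi)\in S$, then $z\in C$, and $|z|<\delta n$ by (a). Therefore

$$(z,\xi)\in S\ \Longrightarrow\ z\in C_0 . \tag{5}$$

So some linear form in $z$ is even on $S$ and odd at $z^*$. The next lemma says that no such form is the reduction of a low-degree integer polynomial that vanishes on $S$. The averaging step follows Grigoriev [12] and Schoenebeck [19]. Hopkins and Lin [13] used good quantum codes earlier for a different kind of degree bound.

**Lemma 3.2.** *Let $f$ be a polynomial of degree at most $t$ with integer coefficients that vanishes on $S$. If $\mu\in\mathbb Z^n$ and $f(z,\xi)\equiv\mu z\pmod2$ on $\{0,1\}^\nu$, then $\mu z^*$ is even.*

*Proof.* Let $\omega=e^{2\pi i/3}$ and $\mathcal O=\mathbb Z[\omega,1/3]$, and note that $2\mathcal O\cap\mathbb Z=2\mathbb Z$. Encode $0,1,2$ by $00,10,11$ to get a map $a\mapsto\xi(a)$, and expand

$$f(z,\xi(a))=\sum_{\gamma\in\mathbb F_3^n}f_\gamma(z)\,\omega^{\gamma a},\qquad f_\gamma(z)=3^{-n}\sum_af(z,\xi(a))\,\omega^{-\gamma a}.$$

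Each $f_\gamma$ has degree at most $t$, and $f_\gamma=0$ if $|\gamma|>t$. For every $z\in\{0,1\}^n$, the hypothesis gives $f_0(z)\in\mu z+2\mathcal O$, and $f_\gamma(z)\in2\mathcal O$ for $\gamma\ne0$.

Call $\gamma$ *derivable* if it is the linear part of a combination of at most $\varepsilon n/2$ of the forms $\varphi_{ij}$. By (b), this combination is unique and uses at most $|\gamma|$ forms. Write it as $\gamma a-\theta(\gamma)$, and let $J(\gamma)$ be the set of first indices $i$ of the forms it uses. Define

$$\tilde f(z)=\sum_{\gamma\text{ derivable}}f_\gamma(z)\,\omega^{\theta(\gamma)}\prod_{i\in J(\gamma)}z_i .$$

This polynomial has degree at most $2t$, and $\tilde f(z^*)\in\mu z^*+2\mathcal O$. So it suffices to show that $\tilde f(z^*)=0$. We do this in three steps.

First let $z\in C$ with $|z|\le\varepsilon n/(2r)$. By (b), the forms $\varphi_{ij}$ with $z_i=1$ have independent linear parts, so they have common zeros. The average of $\omega^{\gamma a}$ over these zeros is $\omega^{\theta(\gamma)}$ if $\gamma$ is derivable and $z_i=1$ for all $i\in J(\gamma)$, and it is $0$ otherwise. Hence $\tilde f(z)$ is the average of $f(z,\xi(a))$ over these zeros. All the points $(z,\xi(a))$ involved lie in $S$, so $\tilde f(z)=0$.

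Next, parametrize $C_0$ by $z(\alpha)=H_Z^T\alpha\bmod2$, where $\alpha$ is a 0-1 vector. Each coordinate of $z(\alpha)$ depends on at most $w$ coordinates of $\alpha$. So $\tilde f(z(\alpha))$ is a multilinear polynomial in $\alpha$ of degree at most $2tw$. If $|\alpha|\le2tw$, then $|z(\alpha)|\le2tw^2\le\varepsilon n/(2r)$, and the polynomial vanishes by the first step. A multilinear polynomial of degree at most $d$ that vanishes at all 0-1 vectors with at most $d$ ones is zero. Thus $\tilde f$ vanishes on $C_0$.

Finally, $|\tilde f|^2$ has degree at most $4t<\delta n$, so it is a combination of characters $(-1)^{vz}$ with $|v|<\delta n$. If $v\notin C_0^\perp$, the character has average $0$ on both $C_0$ and $z^*+C_0$. If $v\in C_0^\perp$, then $v\in C^\perp$ by Theorem 3.1, and both averages are $1$. Hence $|\tilde f|^2$ has average $0$ on $z^*+C_0$, and $\tilde f(z^*)=0$. ∎

We pass from degree to rank with the pattern matrices of Sherstov [21], in the manner of Pitassi and Robere [18]. Our version compares a rank over $\mathbb Q$ with a rank over $\mathbb F_2$.

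Fix an even constant $s\ge4$ with $s^{\tau/2}\ge64$. Let $\Gamma$ be the set of vectors in $\{0,1\}^s$ with $s/2$ or $s/2+1$ ones. We call $g=(g_{ij})\in\Gamma^\nu$ a *table* and $\pi\in[s]^\nu$ a *pointer*, and we define

$$g[\pi]=(g_{1,\pi_1},\dots,g_{\nu,\pi_\nu}),\qquad F_\pi=\{g\in\Gamma^\nu:g[\pi]\in S\}.$$

A function $M:\Gamma^\nu\to\mathbb Z$ is a *certificate* for $\pi$ if it vanishes on $F_\pi$ and there is a $\mu\in\mathbb Z^n$ such that $\mu z^*$ is odd and

$$M(g)\equiv\sum_{i=1}^n\mu_i\,g_{i,\pi_i}\pmod2\qquad\text{for all }g\in\Gamma^\nu .$$

**Lemma 3.3.** *A $\mathbb Q$-vector space $\mathcal V$ of functions on $\Gamma^\nu$ contains certificates for at most a fraction $8^ns^{-\tau n}\dim\mathcal V$ of all pointers.*

*Proof.* By a *monomial* we mean a product $\prod_{i\in I}g_{i,j_i}$ with $I\subseteq[\nu]$. For each $j\in[s]$, the set $\Gamma$ contains two vectors that differ only in position $j$. So the constant function and the $s$ coordinate functions on $\Gamma$ are linearly independent over $\mathbb F_2$. It follows that the monomials are linearly independent over $\mathbb F_2$ as functions on $\Gamma^\nu$. Let $\mathcal U$ be the $\mathbb Q$-span of the monomials of degree at most $\nu-t-1$. Then

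$$\dim\mathcal U\le2^\nu s^{\nu-t-1}\le8^ns^{\nu-\tau n}.$$

Let $M_\pi\in\mathcal V$ be a certificate for $\pi$ with vector $\mu$, and write $y^I=\prod_{i\in I}y_i$. The linear system

$$\sum_{|I|\le t}c_I\,y^I=\tfrac12\mu z\qquad(y=(z,\xi)\in S)$$

has no integral solution $(c_I)$, since otherwise $f=\mu z-2\sum c_Iy^I$ would contradict Lemma 3.2. By the integer Farkas lemma [20, Corollary 4.1a], there is a function $\psi:\{0,1\}^\nu\to\mathbb Q$, zero outside $S$, such that

$$\sum_y\psi(y)\,y^I\in\mathbb Z\quad(|I|\le t),\qquad\sum_y\psi(y)\,\mu z\notin2\mathbb Z .$$

The square matrix $(y^I)$ with $|y|,|I|\le t$ is triangular with unit diagonal. Hence there is an integer-valued function $\chi$ with $\sum_y\chi(y)y^I=\sum_y\psi(y)y^I$ for all $|I|\le t$. In particular, as $t\ge 1$,

$$\sum_y\chi(y)\,\mu z\ \text{ is odd.} \tag{6}$$

The function $\chi-\psi$ is orthogonal to all polynomials of degree at most $t$, so its Fourier expansion uses only sets of size greater than $t$. Multiplication by $(-1)^{|y|}$ complements these sets. Therefore $(-1)^{|y|}(\chi-\psi)(y)$ has degree at most $\nu-t-1$. Substituting $y=g[\pi]$ in it gives a function $N_\pi\in\mathcal U$.

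Now $M_\pi(g)\,\psi(g[\pi])=0$ for every $g$. With $y=(z,\xi)=g[\pi]$, we get

$$M_\pi(g)N_\pi(g)=(-1)^{|y|}\chi(y)M_\pi(g)\equiv\chi(y)\,\mu z\pmod2 .$$

By (6), the multilinear expansion of the right-hand side over $\mathbb F_2$ contains $y_1\cdots y_\nu$. So the integer-valued function $M_\pi N_\pi$ is congruent modulo 2 to $\prod_{i=1}^\nu g_{i,\pi_i}$ plus monomials of lower degree.

It follows that the products $M_\pi N_\pi$ for distinct pointers are linearly independent over $\mathbb F_2$, and hence over $\mathbb Q$. They lie in the span of the products of functions from $\mathcal V$ and $\mathcal U$. Their number is thus at most $\dim\mathcal V\cdot\dim\mathcal U$, and dividing by $s^\nu$ completes the proof. ∎

## 4 Integer sets with 0-1 coefficients

We now consider sets of the form

$$P=\{x\in\mathbb Z^N: Ax=b,\ x\ge0\},\qquad A\in\{0,1\}^{m\times N},\ b\in\mathbb Z^m_+ . \tag{7}$$

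It is well known that $\mathit{conv}(P)$ is obtained by requiring, for each distinct column, that the sum of the variables with that column be integral (see [16]). Thus $P^k=\mathit{conv}(P)$ for $k=2^m$. We show that exponential dimension can be necessary.

**Theorem 4.1.** *There are constants $c_1>0$ and $c_2\in\mathbb N$ such that, for infinitely many $m$, there is a set of the form (7) with $P^{LP}$ bounded, $\|b\|_1\le2^{c_2m}$ and $P=\emptyset$, for which $P^k\ne\emptyset$ for all $k\le2^{c_1m}$.*

*Proof.* We use the notation of Section 3. All implied constants are independent of $n$. We first build a system in which a bounded number of rows have large coefficients, and we remove these coefficients at the end.

*The system.* List the $O(n)$ constraints in (4), and add a constraint that is always true for each of the $\nu$ variables. Each constraint $\kappa$ depends on a set $I_\kappa\subseteq[\nu]$ of bounded size. For large $n$, we can partition the constraints into $L=O(1)$ groups so that the union $J_l$ of the sets $I_\kappa$ in group $l$ satisfies $1\le|J_l|\le\tau n/2$. The sets $J_l$ cover $[\nu]$. Number the elements $\alpha$ of $[s]^{J_l}$ by $\iota(\alpha)=1,2,\dots$.

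Let $\kappa$ be in group $l$, let $\alpha\in[s]^{J_l}$, and let $\beta\in\Gamma^{I_\kappa}$. We say that $\alpha$ *allows* $(\kappa,\beta)$ if the bits $\beta_{i,\alpha_i}$, $i\in I_\kappa$, satisfy $\kappa$. Put $K=|\Gamma|^\nu(2+6\cdot64^n)$. Let $Q$ be the set of nonnegative integer solutions $(p,v,u,\lambda,\sigma,\rho)$ of

$$\sum_{j=1}^sp_{ij}=1\qquad(i\in[\nu]), \tag{8}$$

$$\sum_{\alpha:\,\alpha_i=j}v_{l\alpha}=p_{ij}\qquad(l\in[L],\ i\in J_l,\ j\in[s]), \tag{9}$$

$$\sum_\alpha\iota(\alpha)^d\,(u_{l\alpha}-Kv_{l\alpha})=0\qquad(l\in[L],\ d=0,1,2), \tag{10}$$

$$\sum_{g:\,g|_{I_\kappa}=\beta}\lambda_g+\sigma_{\kappa\beta}=\sum_{\alpha\text{ allows }(\kappa,\beta)}u_{l\alpha}\qquad(l\in[L],\ \kappa\text{ in group }l,\ \beta\in\Gamma^{I_\kappa}), \tag{11}$$

$$\sum_gg_{ij}\lambda_g+2\rho_{ij}=2K+z_i^*\qquad(i\in[n],\ j\in[s]). \tag{12}$$

Here $\alpha$ ranges over $[s]^{J_l}$ and $g$ ranges over $\Gamma^\nu$.

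Consider a point of $Q^{LP}$ in which $p$ is integral. By (8), $p$ encodes a pointer $\pi$. By (9), $v_l$ is the unit vector of $\alpha^l=\pi|_{J_l}$. Equations (10) then give $\sum_\alpha(\iota(\alpha)-\iota(\alpha^l))^2u_{l\alpha}=0$, so $u=Kv$. Now (11) forces $\lambda$ to be supported on $F_\pi$. Conversely, a pointer $\pi$ and a vector $\lambda\ge0$ supported on $F_\pi$ with $\|\lambda\|_1\le K$ determine a point of $Q^{LP}$. We denote this point by $x(\pi,\lambda)$.

*Infeasibility.* At an integral point, equations (12) with $j=\pi_i$ express $z^*$ modulo 2 as a sum of the $z$-parts of vectors $g[\pi]\in S$. By (5) this gives $z^*\in C_0$, which is false. So $Q=\emptyset$.

*The effect of $2^n$ forms.* Fix any $k=2^n$ integer linear forms in the variables of $Q$. Eliminate $\sigma$ from them using (11), and let $W$ be the integer matrix of their coefficients on $\lambda$. Let $H$ be the matrix with rows indexed by $[n]\times[s]$ whose column $g$ has entries $g_{ij}$, and put $h_{ij}=z_i^*$. The vectors $p,v,u$ are integral at $x(\pi,\lambda)$. So all $k$ forms are integral there if

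$$W\lambda\in\mathbb Z^k,\qquad H\lambda\in h+2\mathbb Z^{ns}, \tag{13}$$

because the second condition makes $\rho$ integral.

Call $\pi$ *open* if (13) has a real solution supported on $F_\pi$, and *blocked* otherwise. Adding even integers to the entries of $\lambda$ preserves (13). Thus every open pointer has a solution $\lambda^\pi$ that is supported on $F_\pi$ and has entries in $[0,2)$.

Let $\pi$ be blocked. The vectors $(W\lambda,\frac12H\lambda)$ with $\lambda$ supported on $F_\pi$ form a rational subspace that misses $(0,\frac12h)+\mathbb Z^{k+ns}$. Write this subspace as the kernel of an integer matrix and apply the integer Farkas lemma. We obtain an integer vector $(\eta,\mu)$ that is orthogonal to the subspace and has $\mu h$ odd. Hence

$$M=2\eta W+\mu H$$

is an integer-valued function of $g$ that vanishes on $F_\pi$ and is congruent to $\sum_{i,j}\mu_{ij}g_{ij}$ modulo 2.

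If $j\ne\pi_i$, then there are two tables with $g[\pi]=0$ that differ only in the entry $g_{ij}$, because $s\ge4$. Both lie in $F_\pi$, so $\mu_{ij}$ is even. Therefore $M$ is a certificate for $\pi$, with vector $(\mu_{i,\pi_i})_{i\in[n]}$.

All these certificates lie in the span of the rows of $W$ and $H$. For large $n$, this span has dimension at most $2^{n+1}$. By Lemma 3.3, the fraction $\zeta$ of blocked pointers satisfies

$$\zeta\le2\cdot16^ns^{-\tau n}\le2\cdot256^{-n}. \tag{14}$$

*A distribution on open pointers.* Let $\mathcal J$ be the space of real functions on $[s]^\nu$ spanned by the functions that depend on only one of the restrictions $\pi|_{J_l}$. Let $\Pi$ be the orthogonal projection onto $\mathcal J$ under the uniform measure. If we identify $[s]^\nu$ with $(\mathbb Z/s\mathbb Z)^\nu$, then $\Pi$ keeps at most $Ls^{\tau n/2}$ Fourier coefficients and deletes the others. So $\|\Pi f\|_\infty\le Ls^{\tau n/2}\,\mathbb E|f|$ for every $f$.

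Consider the operator $Tf=\Pi(\mathbf 1_{\rm blocked}\,f)$. By (14), its norm with respect to $\|\cdot\|_\infty$ is at most

$$Ls^{\tau n/2}\zeta\le2L\cdot4^{-n}\le\tfrac14$$

for large $n$. The function $f_0=\sum_{j\ge0}T^j\mathbf 1$ lies in $\mathcal J$ and satisfies

$$\|f_0-\mathbf 1\|_\infty\le\tfrac13,\qquad\Pi(\mathbf 1_{\rm open}\,f_0)=f_0-Tf_0=\mathbf 1 .$$

Thus $\mathbf 1_{\rm open}f_0$ is the density of a probability distribution on open pointers under which every $\pi|_{J_l}$ is uniform. The density is at least $2/3$ at every open pointer.

Let $\theta_g$ be the probability that $g\in F_\pi$ under this distribution. Every vector in $\Gamma$ has at least $s/4$ zeros. So at least a fraction $4^{-\nu}=64^{-n}$ of all pointers have $g[\pi]=0\in S$. By (14), at least half of these are open, and so $\theta_g\ge64^{-n}/3$.

*A point in the closure.* Draw $\pi$ from this distribution, and let $\bar\lambda=\mathbb E\lambda^\pi$. The entries of $\bar\lambda$ lie in $[0,2)$. Obtain $\lambda$ from $\lambda^\pi$ by adding the even number $6\cdot64^n$ to each entry $g\in F_\pi$ with probability

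$$\frac{2-\bar\lambda_g}{6\cdot64^n\,\theta_g}\le1 .$$

Every outcome satisfies (13) and $\|\lambda\|_1\le K$. So the random point $x(\pi,\lambda)$ lies in $Q^{LP}$ and makes all $k$ forms integral. Its expectation has

$$p_{ij}=1/s,\qquad v_{l\alpha}=s^{-|J_l|},\qquad u=Kv,\qquad\lambda_g=2 ,$$

and its remaining coordinates are determined by (11) and (12). This point does not depend on the forms. It therefore lies in $Q^k$.

*Reduction to 0-1 coefficients.* The $3L$ rows in (10) have coefficients of absolute value $2^{O(n)}$. The other $O(n)$ rows have coefficients of absolute value at most 2. There are $2^{O(n)}$ variables, and each is at most $K+1$ on $Q^{LP}$. Lemma A.2 gives a system of the form (7) with $n\le m=O(n)$ rows and $\|b\|_1\le2^{O(n)}$, whose relaxation is the graph of an integral affine map over $Q^{LP}$. Hence $P=\emptyset$. On this graph, an integer form equals an integer form in the old variables plus an integer constant. So $P^k\ne\emptyset$ for $k=2^n$, and the theorem follows. ∎

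The number of variables in Theorem 4.1 must be exponential, since $P^N=\mathit{conv}(P)$. The right-hand side must be exponential as well. Indeed, the proof of Lemma 2.1 works for any positive integers $D$ and $\ell$. Applied to the sums over identical nonzero columns, it shows that $16(m+1)\|b\|_1$ forms suffice for (7).

Several earlier lower bounds concern related quantities. Dash, Günlük and Morán [9] give a set with $n$ integer variables that needs lattice cuts of dimension $n$. Bader et al. [2] give a 0-1 knapsack set in $n$ variables for which any single $W$ with $P_W=\mathit{conv}(P)$ needs $n/2$ rows. Cevallos, Weltge and Zenklusen [5] bound the number of integer variables in compact formulations through extension complexity. Dash et al. [8] show that exponentially many split sets can be needed for a single inequality in $n$ integer variables, but such an inequality is still an $n$-dimensional lattice cut. In Theorem 4.1 the dimension itself is exponential in the number of rows, and the coefficients are 0 or 1.

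## 5 Other consequences

Let $A$ and $b$ be as in Theorem 4.1, and let $x^*\in P^k$ for $k=\lfloor2^{c_1m}\rfloor$.

We first observe that the bounds on $z$ cannot be restored in Theorem 2.3, even when the tableau is integral. The set $\{(z,x)\in\mathbb Z^m_+\times\mathbb Z^N_+:z+Ax=b\}$ is nonempty, and $\sum_iz_i\ge1$ is valid for it. Yet $(0,x^*)$ lies in its $k$-dimensional lattice closure.

Next we show that the bound in Theorem 2.3 cannot be replaced by $m^{O(1)}q^{o(1)}$, even if one only wants to approximate the convex hull.

**Corollary 5.1.** *There is a constant $c>0$ such that, for infinitely many $q$, there is a nonempty pure integer corner polyhedron with denominator $q$ and $O(\log q)$ rows, and a nonnegative objective in the nonbasic variables, with the following property. The integer minimum is at least $q$, while the minimum over the lattice closure of any dimension up to $q^c$ is at most $\sqrt q$.*

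*Proof.* Let $q=2^{2c_2m}$, and consider

$$\{(z,x,x')\in\mathbb Z^m\times\mathbb Z^N_+\times\mathbb Z^m_+ : z+(Ax+x')/q=b/q\}$$

with the objective $\mathbf 1^TAx+q\mathbf 1^Tx'$. This set contains $(0,0,b)$. A point with $x'\ne0$ costs at least $q$. A point with $x'=0$ has $Ax=b-qz$. Here $z\le0$ because all entries of $b$ are less than $q$, and $z\ne0$ because $P=\emptyset$. So such a point also costs at least $q$.

On the other hand, $(0,x^*,0)$ lies in the $k$-dimensional lattice closure and costs $\|b\|_1\le\sqrt q$. We can take $c=c_1/(2c_2)$. ∎

The equations can also be combined into one.

**Corollary 5.2.** *For infinitely many $\Delta$, there is a knapsack equation with positive integer coefficients at most $\Delta$ that has no nonnegative integer solution, but has a nonempty lattice closure of dimension $2^{\Omega(\sqrt{\log\Delta})}$.*

*Proof.* Let $B=\|b\|_1+1$ and $\gamma_i=B^m+B^{i-1}$, and consider the equation $\gamma Ax=\gamma b$. As $P^{LP}$ is bounded and nonempty, $A$ has no zero column. So the coefficients are positive, and they are at most $2^{O(m^2)}$. The relaxation contains $P^{LP}$, and hence its $k$-dimensional closure contains $x^*$.

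Suppose that $x$ is a nonnegative integer solution. Since $\gamma b<B^{m+1}$, we have $\|Ax\|_1<B$. Comparing digits in base $B$ modulo $B^m$ gives $Ax=b$, a contradiction. ∎

For one equation, $O(\sqrt\Delta)$ forms always suffice [2, 16]. For a related invariant of numerical semigroups, Bogart, O'Neill and Woods [4] obtain a lower bound of order $\log\Delta$ by a parity argument. We do not know whether a single equation can require dimension $\Delta^{\Omega(1)}$.

## A Appendix

**Lemma A.1.** *Let $\delta>0$, $r=\lceil2/\delta\rceil$ and $\varepsilon=1/(10^4r)$. For every $n\ge1$ there are affine forms $\varphi_{ij}$ on $\mathbb F_3^n$, for $i\in[n]$ and $j\in[r]$, that have at most five variables each and satisfy (a) and (b) of Section 3.*

*Proof.* Let each form be the sum of five variables and a constant, all chosen independently and uniformly at random. For fixed $a$, the values $\varphi_{ij}(a)$ are independent and uniform. So (a) fails with probability at most $3^n2^n3^{-r\delta n}\le2/3$.

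A set of $d$ forms makes $5d$ choices of variables. If at least $3d$ distinct variables occur, then at least $d$ of them occur exactly once, and (b) holds for this set. Otherwise more than $2d$ choices repeat an earlier one, which has probability at most $2^{5d}(5d/n)^{2d}$. So (b) fails with probability at most

$$\sum_{1\le d\le\varepsilon n}\Big(\frac{ern}d\Big)^d2^{5d}\Big(\frac{5d}n\Big)^{2d}\le\sum_{d\ge1}(800\,e\,r\varepsilon)^d<0.3 .$$

The two failure probabilities add up to less than 1. ∎

**Lemma A.2.** *Let $Q^{LP}=\{x\ge0:Ax=b\}$ be nonempty, with $A$ and $b$ integral. Suppose that the entries of row $i$ are less than $2^{d_i}$ in absolute value, where $d_i\ge1$ is an integer. Let $U$ be an integer with $\sum_j|A_{ij}|x_j\le U$ for all $i$ and all $x\in Q^{LP}$. Then the graph of some integral affine map over $Q^{LP}$ is the set of nonnegative solutions of a system of $\sum_i(6d_i+7)$ equations with 0-1 coefficients and integer right-hand sides in $[0,2U]$.*

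*Proof.* Write row $i$ as $a^+-a^-$, the difference of its positive and negative parts, and let $d=d_i$. For each $a\in\{a^+,a^-\}$, write $a=\sum_{e<d}2^ea^{(e)}$ with 0-1 vectors $a^{(e)}$. Introduce variables $t_e,t'_e,\bar t_e$ for $0\le e\le d$, and the equations

$$t_d=0,\qquad t_e+\bar t_e=U,\qquad t'_e+\bar t_e=U\qquad(0\le e\le d),$$

$$\bar t_e+t_{e+1}+t'_{e+1}+a^{(e)}x=U\qquad(0\le e<d).$$

They are equivalent to $t_e=t'_e=\lfloor a/2^e\rfloor x$ and $\bar t_e=U-t_e$. These values are nonnegative on $Q^{LP}$. Row $i$ can now be replaced by $t_0^++\bar t_0^-=U+b_i$, where the superscripts refer to $a^+$ and $a^-$. Since $|b_i|\le U$, the right-hand sides are as stated. ∎
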